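# Parsimony Hierarchies and Growth Rates on a Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambainis, Case, Jain and Suraj graded the parsimony of learned programs by counting down ordinal notations. We derive such hierarchies from closure properties that mention no ordinals. A *growth class* assigns to each oracle a set of growth rates which is closed downward and under rescaling computable in the oracle, and which increases with the oracle. No uniformity is assumed. We prove that every Borel growth class closed under composition is, on a Turing cone, a level of the Hardy hierarchy over a Busy Beaver function of countable order. These classes are therefore well-ordered by inclusion on a cone. The learning criteria they define are exactly **Mex**, certain unions of levels of the parsimony hierarchy, **LimMex**, and **Ex**. Under determinacy, every composition-closed growth class is, on a cone, either such a Hardy level or large enough to contain all hyperarithmetic rates. Past that point linearity fails: we construct two composition-closed classes, bounded by functions computable from the hyperjump, which are incomparable at every oracle. The main tool is a Posner–Robinson theorem for growth rates. It holds for every countable iterate of the jump and fails for the hyperjump.

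**Keywords:** Inductive Inference, Minimal Size Program, Busy Beaver Function, Hardy Hierarchy, Martin's Conjecture.

## 1 Introduction

This paper asks which notions of "nearly minimal program" there are.

Section 1.1 explains the question and turns it into one about growth rates. Section 1.2 discusses earlier work, and Section 1.3 summarizes our answers. Section 2 gives the definitions. The main theorems are proved in Section 3. Section 4 examines their hypotheses and lists open questions. One routine proof is deferred to the Appendix.

### 1.1 Parsimony Factors and Growth Classes

A machine **Ex**-identifies a function $f$ if its conjectures, made from longer and longer segments of $f$, converge to a program for $f$ [Gol67]. A *parsimony factor* bounds the final program in terms of the least program for $f$. Computable factors give the criterion **Mex** [Fre75], and limit computable factors give **LimMex**. It is known that $\mathbf{Mex}\subset\mathbf{LimMex}\subset\mathbf{Ex}$ [Kin74, Che82, ACJS04].

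Ambainis, Case, Jain and Suraj [ACJS04] placed a transfinite hierarchy between the first two criteria. In $\mathbf{Lim}_u\mathbf{Mex}$, the approximation to the factor may change only while a counter descends from the ordinal notation $u$. Along natural notations, learning power rises exactly at the infinite powers of $\omega$. Unnatural notations for $\omega^2$, however, already exhaust **LimMex**. One may therefore wonder whether the hierarchy reflects parsimony itself or only one way of measuring it. Might some other natural supply of factors give a criterion off this scale?

We approach this through three properties of a supply of factors.

1. A factor smaller than an admitted one is admitted.
2. Computable rescaling of an admitted factor gives an admitted factor. This makes the criterion independent of the acceptable programming system.
3. The definition relativizes, and a stronger oracle admits at least as many factors.

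We call such a supply a *growth class*. It is *transitive* if it is closed under composition. In that case a program nearly as small as a nearly minimal one is itself nearly minimal. As in work on Martin's conjecture, we compare classes *on a cone*, that is, at all oracles computing some fixed oracle.

### 1.2 Earlier Work

Posner and Robinson [PR81] proved that every noncomputable set becomes the halting problem relative to some oracle. Shore and Slaman [ShS99] extended this to iterated jumps. There is also a version for the hyperjump, due to Woodin; see Jananthan and Simpson [JS21].

Slaman and Steel [SS88] combined join theorems of this kind with determinacy. They showed that the increasing, order-preserving Borel functions on the Turing degrees are, on a cone, the iterates of the jump. Slaman [Sla05] obtained the analogue for Borel assignments of Turing ideals. These are the closest precedents for our classification, and we follow their overall plan. Lutz and Siskind [LS25] proved the other half of Martin's conjecture for order-preserving functions.

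Those results concern what a function computes. We may only compose functions and compare their sizes, and this separates uncountably many classes between $X$ and $X'$.

Kihara and Montalbán [KM18] classify invariants finer than Turing degrees, including single growth rates up to reparametrization. Under determinacy their results give a well-ordering at every level of complexity, but they assume *uniform* invariance. Without uniformity, Liu [Liu26] shows that a Borel assignment of rates which is Turing invariant up to finite differences is bounded on a cone.

### 1.3 Informal Summary of Results

For a countable ordinal $\xi\ge1$, let $b_{\xi,X}$ be the Busy Beaver function for machines with the oracles $X^{(\varepsilon)}$, $\varepsilon<\xi$. The level $\mathcal K_{\xi,\alpha}$ consists, roughly, of the rates obtained by iterating this function fewer than $\alpha$ times.

The **Classification Theorem** (Theorem 17) shows that every transitive Borel growth class equals some $\mathcal K_{\xi,\omega^\gamma}$ on a cone. Under the axiom of determinacy (AD), "Borel" can be dropped, with one further alternative: the class may contain the class $\mathcal H$ of hyperarithmetically bounded rates.

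The **Parsimony Theorem** (Theorem 21) identifies the resulting learning criteria, again on a cone and for transitive classes that are Borel or considered under AD.

| Transitive growth class | Learning criterion |
|---|---|
| $\mathcal K_{1,1}$ | $\mathbf{Mex}$ |
| $\mathcal K_{1,\omega^\gamma}$, $1\le\gamma<\omega_1$ | $\bigcup_{\beta<\omega^\gamma}\mathbf{Lim}_{\omega^\beta}\mathbf{Mex}$ |
| $\mathcal K_{2,1}$ | $\mathbf{LimMex}$ |
| every larger class | $\mathbf{Ex}$ |

In this sense the hierarchy of [ACJS04], continued through the countable ordinals, is complete. Both theorems also locate the classes that are not transitive, up to a bounded number of compositions.

The main step is the **Join Theorem** (Theorem 13), which needs neither cones nor determinacy. Its simplest case is the following. If an increasing function $g$ has no computable bound, then there are an oracle $r$ and an $r$-computable $p$ such that $g\circ p\circ g\circ p$ eventually dominates the Busy Beaver function of $r$.

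Martin's conjecture, and the uniform results of [KM18], suggest that the well-ordering should continue past $\mathcal H$. The **Incomparability Theorem** (Theorem 23) shows that it does not. Two explicit transitive classes, lying between $\mathcal H$ and the rates bounded by functions computable from the hyperjump, are incomparable at every oracle.

## 2 Preliminaries

We work in ZF with dependent choice. AD is assumed only where stated.

### 2.1 Notation

$N$ is the set of natural numbers. $X,Y,W,r$ are oracles, and $\subset$ is proper inclusion. The function computed by Turing machine $e$ with oracle $X$ is $\varphi^X_e$. We arrange that the running time of a convergent computation exceeds its output and every oracle position it reads.

A *rate* is a nondecreasing $g:N\to N$ with $g(n)\ge n$ for all $n$. Juxtaposition of rates denotes composition, and $g^k$ is the $k$-fold iterate. We write $g\le^*h$ if $g(n)\le h(n)$ for almost all $n$. Composition of rates respects $\le^*$.

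Tuple codes $\langle\cdots\rangle$ are increasing in each argument and at least as large as each argument. We fix
$$s(n)=\langle n,n,n,n\rangle,\qquad \rho^+=s\rho .$$

### 2.2 Growth Classes and Learning Criteria

**Definition 1.** A *growth class* $\mathcal I$ assigns to each $X\in2^N$ a set $\mathcal I(X)$ of rates so that:

(a) $\mathcal I(X)$ contains the identity and is closed downward under $\le^*$;

(b) if $g\in\mathcal I(X)$ and $\rho,\rho'$ are $X$-computable rates, then $\rho'g\rho\in\mathcal I(X)$;

(c) if $X\le_TY$, then $\mathcal I(X)\subseteq\mathcal I(Y)$.

The growth class $\mathcal I^k$ consists of the rates that are $\le^*$ a composition of $k$ members of $\mathcal I$. We call $\mathcal I$ *transitive* if $\mathcal I^2=\mathcal I$. We call it *Borel* if there are Borel maps $X\mapsto g_{j,X}$, $j\in N$, whose values are rates, such that $\mathcal I(X)$ is the set of rates $g$ with $g\le^*g_{j,X}$ for some $j$.

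**Definition 2.** A class $\mathcal S$ of total $X$-computable functions is in $\mathbf{Ex}^X$ if some $X$-computable learner $\mathbf M$ converges, on each $f\in\mathcal S$, to a $\varphi^X$-program $\mathbf M(f)$ for $f$. It is in $\mathbf{Mex}^X[\mathcal I]$ if $\mathbf M$ can be chosen so that, for some $g\in\mathcal I(X)$,
$$\mathbf M(f)\le g(\min\{i\mid\varphi^X_i=f\})\quad\text{for all }f\in\mathcal S.$$
Requiring instead that $g$ be an $X$-computable rate gives $\mathbf{Mex}^X$. Requiring an $X'$-computable rate gives $\mathbf{LimMex}^X$.

### 2.3 Ordinals, Jumps and Cones

**Definition 3.** A *frame* consists of an infinite countable ordinal $\Lambda$ closed under addition, a bijection $\#:\Lambda\to N$ with $\#0=0$, and an oracle $P$ computing order and addition on the codes. For $\delta<\Lambda$ put
$$X^{(\delta)}=X\oplus P\oplus\{\langle\#\varepsilon,i\rangle\mid\varepsilon<\delta,\ \varphi_i^{X^{(\varepsilon)}}(i)\text{ converges}\}.$$

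We always use a frame containing the ordinals under discussion. For $\varepsilon\le\delta$, a single program computes $X^{(\varepsilon)}$ from $X^{(\delta)}$ and $\#\varepsilon$.

Recall that $r$ is *1-generic over* $Y$ if, for each computation $\varphi_e^{Y\oplus r}(m)$, some initial segment of $r$ either makes it converge or has no extension that does. In the following standard facts, "uniformly" means by one program which is given $\#\delta$.

**Fact 4 (see [Mac77, Sac90]).**

*(a) If $X\le_TY$, then $X^{(\delta)}\le_TY^{(\delta)}$ uniformly. On a cone, any two frames give uniformly equivalent jumps.*

*(b) If $r$ is 1-generic over $X^{(\varepsilon)}$ for all $\varepsilon<\xi$, then $(X\oplus r)^{(\delta)}\le_TX^{(\delta)}\oplus r$ uniformly for $\delta<\xi$.*

*(c) For every Borel map $X\mapsto f_X\in N^N$ there is a countable $\eta$ such that $f_X\le_TX^{(\eta)}$ on a cone.*

A set of oracles is *cofinal* if it meets every cone.

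**Fact 5 (Martin [Mar68, Mar75]; see [LS25, Theorem 1.1, Corollary 2.4]).** *The following hold for Borel sets, and under AD for all sets.*

*(a) A cofinal Turing invariant set contains a cone.*

*(b) If $\bigcup_eA_e$ is cofinal, then some $A_e$ has a closed cofinal subset.*

**Definition 6.** Let $X\ge_TP$. A function $g$ is *$\lim_{\omega^\alpha}$-computable in $X$* if there are $X$-computable $h$ and $\mathbf F$ such that:

(a) $g(n)=\lim_th(n,t)$;

(b) $\mathbf F(n,t)$ is an ordinal $\le\omega^\alpha$, written in Cantor normal form with coded exponents;

(c) $\mathbf F(n,t+1)\le\mathbf F(n,t)$, with strict inequality whenever $h(n,t+1)\ne h(n,t)$.

Using the nondecreasing such $g$ in Definition 2 gives $\mathbf{Lim}_{\omega^\alpha}\mathbf{Mex}^X$.

By the Notational CNF Theorem [ACJS04, Theorem 34], this agrees on a cone with the relativization of $\mathbf{Lim}_{\{w^v\}_o}\mathbf{Mex}$. Here $w$ and $v$ are notations for $\omega$ and $\alpha$, relative to a fixed oracle if necessary. The published proofs of the next fact relativize.

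**Fact 7 ([ACJS04, Theorem 38], [Che82]).** *If $\beta<\alpha$, then, on a cone,*
$$\mathbf{Lim}_{\omega^\beta}\mathbf{Mex}^X\subset\mathbf{Lim}_{\omega^\alpha}\mathbf{Mex}^X\subset\mathbf{LimMex}^X\subset\mathbf{Ex}^X.$$

### 2.4 Hardy Iterates of Busy Beaver Functions

We use Hardy iteration in the norm-based style of Buchholz, Cichon and Weiermann [BCW94].

**Definition 8.** For $\alpha>0$, let $\alpha[n]$ be the largest $\beta<\alpha$ with $\#\beta\le n$. For a rate $B$, put
$$B^{[0]}(n)=n,\qquad B^{[\alpha]}(n)=B^{[\alpha[n]]}(B(n)).$$

**Lemma 9.** *$B^{[\alpha]}(n)=B^k(n)$, where $k$ is the greatest length of a sequence*
$$\alpha>\beta_0>\dots>\beta_{k-1}\quad\text{with}\quad\#\beta_i\le B^i(n)\text{ for all }i<k.$$
*Hence $B^{[\alpha]}(n)$ is nondecreasing in $\alpha$ and $n$. It is strictly increasing in $n$ if $B$ is.*

PROOF. Definition 8 follows the *greedy* sequence, which takes the largest permitted ordinal at each step and stops at $0$. By induction on $i$, its $i$-th term is at least the $i$-th term of any other permitted sequence. So it is a longest one. □

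**Definition 10.** Let $\xi,\alpha\ge1$.

(a) $b_{\xi,X}(n)$ is $n+1$ plus the greatest running time of a convergent computation $\varphi_e^{X^{(\varepsilon)}}(m)$ with $\varepsilon<\xi$ and $e,m,\#\varepsilon\le n$. An empty maximum is $0$.

(b) $\mathcal C_\xi(X)$ is the set of rates computable in $X^{(\varepsilon)}$ for some $\varepsilon<\xi$.

(c) $\mathcal K_{\xi,\alpha}(X)$ is the set of rates $g$ with $g\le^*b_{\xi,X}^{[\beta]}\rho$ for some $\beta<\alpha$ and $\rho\in\mathcal C_\xi(X)$.

(d) $\mathcal H(X)$ is the set of rates bounded by a function hyperarithmetic in $X$.

We write $b$ for $b_{\xi,X}$ when the subscripts are clear. This function is strictly increasing and eventually exceeds every member of $\mathcal C_\xi(X)$.

The next lemma says that rescaling at every step of an iteration costs no more than rescaling once at the start.

**Lemma 11.** *Let $\rho\in\mathcal C_\xi(X)$. For almost all $n$ the following holds. Suppose $t_0=n$, $\alpha>\beta_0>\dots>\beta_{k-1}$, and*
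$$t_{i+1}\le b(\rho(t_i)),\qquad\#\beta_i\le\rho(t_i)\qquad(i<k).$$
*Then $\rho^+(t_k)\le b^{[\alpha]}(\rho^+(n))$. In particular, $\rho\,(b\rho)^{[\alpha]}\le^*b^{[\alpha]}\rho^+$ and $\rho\,b^{[\alpha]}\le^*b^{[\alpha]}\rho^+$.*

PROOF. Let $\rho$ be computable in $X^{(\varepsilon_0)}$, with $\varepsilon_0<\xi$. For large $t$, let $(e,m,\varepsilon)$ attain the maximum defining $b(t)$. A fixed program with oracle $X^{(\max(\varepsilon,\varepsilon_0))}$ outputs $\rho^+(b(t))$ on the input $\langle e,m,\#\varepsilon,t\rangle\le s(t)$. Therefore $\rho^+b\le^*bs$, and so $\rho^+b\rho\le^*b\rho^+$.

For large $n$, induction on $i$ now gives
$$\rho^+(t_i)\le\rho^+\bigl((b\rho)^i(n)\bigr)\le b^i(\rho^+(n)).$$
Thus $\#\beta_i\le b^i(\rho^+(n))$ for all $i<k$, and Lemma 9 applies. □

**Proposition 12.**

*(a) If $Y\le_TX$, then $b_{\xi,Y}^{[\alpha]}\le^*b_{\xi,X}^{[\alpha]}\rho$ for a computable rate $\rho$. If $Y=X$ and the left side is formed in another frame, the same holds on a cone with $\rho$ computable in $X$.*

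*(b) $\mathcal K_{\xi,\alpha}$ is a Borel growth class. On a cone it does not depend on the frame.*

*(c) In a common frame, the sets $\mathcal K_{\xi,\alpha}(X)$ increase strictly with $(\xi,\alpha)$ in the lexicographic order.*

*(d) $\mathcal K_{\xi,\alpha}(X)$ is closed under composition if and only if $\alpha=\omega^\gamma$ for some $\gamma\ge0$.*

The proof is in the Appendix.

## 3 Main Results

For $r\in2^N$ with infinitely many ones, let $p_r(n)$ be the least $j\ge n$ with $r(j)=1$. This is an $r$-computable rate.

**Theorem 13 (Join Theorem).** *Let $\xi,\alpha\ge1$ be countable, and let $g$ be any rate outside $\mathcal K_{\xi,\alpha}(X)$. Then there is an $r$ such that*
$$b_{\xi,X\oplus r}^{[\alpha]}\ \le^*\ g\,p_r\,g\,p_r .$$

The idea is as follows. Having built $r$ up to position $v$, we write zeros up to a position $n$ at which $g$ is large. We then use the room between $n$ and $g(n)$ to force an upper bound on $b^{[\alpha]}_{\xi,X\oplus r}(v)$. The use of an escaping function to bound forcing searches goes back to Kurtz [Kur83]. To find $n$, we adapt the collapsing argument of [ACJS04, Lemmas 20 and 21].

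PROOF OF THEOREM 13. A *question of size $n$* is a triple $(e,m,\varepsilon)$ with $\varepsilon<\xi$ and $e,m,\#\varepsilon\le s(n)$. A binary string $\tau$ *affirms* it if $\varphi_e^{X^{(\varepsilon)}\oplus\tau}(m)$ converges within $|\tau|$ steps. The string $\tau$ *settles* $n$ if every question of size $n$ is affirmed either by $\tau$ or by no extension of $\tau$.

Define $G(\sigma,n)$ by starting with $\sigma$ and taking the questions of size $n$ in the order of their codes. If some extension of the current string affirms the question, replace the current string by the least such extension. Otherwise leave it alone. The final string $G(\sigma,n)$ settles $n$. The *pattern* of $(\sigma,n)$ is the bit string with a $1$ at each question for which an extension existed.

Given a candidate pattern $D$, the *search guided by $D$* looks for an extension at the questions marked $1$ and skips the others. This is a partial procedure with oracle $X^{(\varepsilon)}$, where $\varepsilon$ is the largest ordinal occurring in a question of size $n$. On the true pattern it returns $G(\sigma,n)$.

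If $|\sigma|\le n$, the input $(\sigma,n,D)$ of this procedure has a code bounded computably in $n$. Hence there is a computable rate $\rho_0$ such that, with $B=b\rho_0$,
$$|\sigma|\le n\ \Longrightarrow\ |G(\sigma,n)|\le B(n).\tag{1}$$

**Claim 14.** *Let $|\sigma|=v$ and $\beta<\alpha$. For $n\ge v$ put $\tau_n=G(\sigma0^{n-v}1,\,v)$. Then $g(n)>B^{[\beta]}(|\tau_n|)$ for some $n\ge v$.*

PROOF OF CLAIM 14. Let $D_n$ be the pattern arising in the definition of $\tau_n$. Since $v$ is fixed, only finitely many patterns are possible. Let $D$ be the lexicographically greatest one that occurs infinitely often. Then $D_n\le_{\rm lex}D$ for almost all $n$.

If the search guided by $D$ terminates on $(\sigma0^{n-v}1,v)$, then $D_n\ge_{\rm lex}D$. Indeed, up to the first difference between the two patterns the current strings agree. At that difference $D$ cannot have a $1$, since the extension it finds would make the true bit $1$ as well.

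So, for almost all $n$, this search terminates exactly when $D_n=D$, and it then returns $\tau_n$. Its oracle is a fixed $X^{(\varepsilon)}$ with $\varepsilon<\xi$. By dovetailing, that oracle can find, given $m$, some $n\ge\max(m,v)$ together with $\tau_n$. Hence there is $\rho\in\mathcal C_\xi(X)$ such that
$$(\forall m)(\exists n\ge\max(m,v))\,[\,|\tau_n|\le\rho(m)\,].$$
By Lemma 11, $B^{[\beta]}\rho\in\mathcal K_{\xi,\alpha}(X)$. So $g(m)>B^{[\beta]}(\rho(m))$ for some $m$. For the corresponding $n$ we get $g(n)\ge g(m)>B^{[\beta]}(|\tau_n|)$. □ (CLAIM 14)

We build $r=\bigcup_j\sigma_j$, where $\sigma_0$ is empty. Write $v_j=|\sigma_j|$.

Begin stage $j$.

1. Put $\beta=\alpha[v_j]$. Apply Claim 14 to $\sigma_j$ and $\beta$, obtaining $n$ and $\tau_n$.
2. Put $t_i=B^i(|\tau_n|)$. Let $k$ be the length given by Lemma 9 for $B^{[\beta]}(t_0)$. Thus $t_k=B^{[\beta]}(t_0)<g(n)$.
3. Put $\pi_0=\tau_n$ and $\pi_{i+1}=G(\pi_i,t_i)$ for $i<k$. By (1), $|\pi_i|\le t_i$ for all $i\le k$.
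4. Let $\sigma_{j+1}$ be $\pi_k$ padded with zeros to length $g(n)$.

End stage $j$.

At stage $j$ we have $p_r(v_j)=n$, so
$$g(p_r(v_j))=v_{j+1}>v_j.\tag{2}$$
Each $v_j$ is settled by an initial segment of $r$. Hence $r$ is 1-generic over $X^{(\varepsilon)}$ for every $\varepsilon<\xi$. Write $c=b_{\xi,X\oplus r}$.

**Claim 15.** *For almost all $t$, every initial segment of $r$ that settles $t$ has length at least $c(t)$.*

PROOF OF CLAIM 15. Let $(e,m,\varepsilon)$ attain the maximum defining $c(t)$. By Fact 4(b), a fixed program with oracle $X^{(\varepsilon)}\oplus r$ outputs $c(t)$ on input $\langle e,m,\#\varepsilon,t\rangle$. For large $t$ this computation is a question of size $t$. Some initial segment of $r$ affirms it, so every initial segment that settles $t$ affirms it. The length of such a segment bounds the running time, and hence the output. □ (CLAIM 15)

Consider a sufficiently late stage $j$. Claim 15 gives $c(v_j)\le t_0$, and $c(t_i)\le t_{i+1}$ for $i<k$. Hence $c^i(t_0)\le t_i=B^i(t_0)$ for $i\le k$.

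It follows that there is no sequence $\beta>\beta_0>\dots>\beta_k$ with $\#\beta_i\le c^i(t_0)$ for all $i\le k$, since it would contradict the maximality of $k$. By Lemma 9,
$$c^{[\alpha]}(v_j)=c^{[\beta]}(c(v_j))\le c^{[\beta]}(t_0)\le c^k(t_0)\le t_k<v_{j+1}.\tag{3}$$

Finally, let $v_j\le m<v_{j+1}$ with $j$ large. By (3) and (2),
$$c^{[\alpha]}(m)\le c^{[\alpha]}(v_{j+1})<v_{j+2}=gp_rgp_r(v_j)\le gp_rgp_r(m).$$
□ (THEOREM 13)

To pass from one value of $\xi$ to the next, we need to know that the Hardy iterates of $b_{\eta,X}$ exhaust the growth available from $X^{(\eta)}$. The proof uses the familiar tree of unsecured computations.

**Lemma 16.** *Let $\eta\ge1$, let $A\subseteq2^N$ be closed, and suppose $f_X=\varphi_e^{X^{(\eta)}}$ is total for all $X\in A$. Then there is a countable $\alpha\ge1$ such that, for all $X\in A$ in some cone, $f_X\le^*b_{\eta,X}^{[\alpha]}\rho$ for some $X$-computable rate $\rho$.*

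PROOF. Consider oracles $z=X\oplus P\oplus S$, where $X\in A$ and $S$ is a set of pairs $\langle\#\varepsilon,i\rangle$ with $\varepsilon<\eta$. Let $z_\varepsilon$ result from $z$ by deleting the pairs whose ordinal is at least $\varepsilon$. Let $C$ be the set of those $z$ for which $\langle\#\varepsilon,i\rangle\in S$ whenever $\varepsilon<\eta$ and $\varphi_i^{z_\varepsilon}(i)$ converges. The set $C$ is closed.

Call a string *$j$-verified* if it is an initial segment of a member of $C$ and, for all $\varepsilon<\eta$ and $i$ with $\#\varepsilon,i\le j$:

- it determines whether $\langle\#\varepsilon,i\rangle\in S$; and
- if this pair is in $S$, it contains enough of the oracle to make $\varphi_i^{z_\varepsilon}(i)$ converge.

There is a computable rate $\rho_0$ with the following property. For $X\in A$ and $B=b_{\eta,X}\rho_0$, the initial segment of $X^{(\eta)}$ of length $B(j)$ is $j$-verified.

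Let $T_n$ be the tree of finite chains of strings $\sigma_0\subset\sigma_1\subset\cdots$ in which each $\sigma_i$ is $i$-verified and $\varphi_e^{\sigma_i}(n)$ does not converge within $|\sigma_i|$ steps.

The tree $T_n$ is well-founded. The union $z$ of an infinite branch would lie in $C$ and have all its pairs verified. By induction on $\varepsilon$, we would get $z_\varepsilon=X^{(\varepsilon)}$, and so $z=X^{(\eta)}$, for some $X\in A$. Then $f_X(n)$ would diverge.

Let $\alpha$ exceed the ranks of all nodes of all the $T_n$. Keep $B$ and the trees as defined, and pass to a frame containing $\alpha$ and $\eta$. For each $t$, the trees $T_n$ with $n\le t$ have only finitely many nodes whose strings all have length at most $t$. Let $\rho_1$ be a rate, independent of $X$, such that $\rho_1(t)$ bounds the codes of their ranks. By Proposition 12(a), for $X$ in a cone there is an $X$-computable rate $\rho\ge\rho_1$ with $B\le b\rho$, where $b$ is formed in the new frame.

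Fix such an $X\in A$ and a number $n$. Put $t_i=B^i(n)$, and let $\sigma_i$ be the initial segment of length $t_{i+1}$ of the original $X^{(\eta)}$. Since $t_i\ge i$, this string is $i$-verified. Let $k$ be least such that $\varphi_e^{\sigma_k}(n)$ converges within $|\sigma_k|$ steps. Then $f_X(n)\le t_{k+1}$.

For $i\le k$, the chain $(\sigma_0,\dots,\sigma_{i-1})$ is a node of $T_n$. Its rank $\beta_i$ satisfies $\#\beta_i\le\rho(t_i)$, and these ranks descend. By Lemma 11, $f_X(n)\le b^{[\alpha]}(\rho^+(n))$ for almost all $n$. □

**Theorem 17 (Classification Theorem).** *Let $\mathcal I$ be a growth class. Assume that $\mathcal I$ is Borel or that AD holds. Then one of the following is true.*

*(a) There are countable $\xi,\alpha\ge1$ such that, on a cone,*
$$\mathcal I(X)\subseteq\mathcal K_{\xi,\alpha}(X)\subseteq\mathcal I^4(X).$$
*If $\xi=1$ or $\alpha=1$, then $\mathcal I^4$ can be replaced by $\mathcal I^2$.*

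*(b) On a cone, $\mathcal H(X)\subseteq\mathcal I^2(X)$.*

*If $\mathcal I$ is Borel, then (a) holds. If $\mathcal I$ is transitive and (a) holds, then $\mathcal I=\mathcal K_{\xi,\alpha}$ on a cone and $\alpha$ is a power of $\omega$.*

PROOF OF THEOREM 17. Put $\mathcal J=\mathcal I^2$, which is Borel if $\mathcal I$ is. For countable $\xi,\alpha\ge1$, call $(\xi,\alpha)$ *reached* if $b_{\xi,X}^{[\alpha]}\in\mathcal J(X)$ on a cone.

By Proposition 12(a), this does not depend on the frame, and the set of $X\ge_TP$ for which the membership holds is Turing invariant. By Fact 5(a), if a pair is not reached, then the membership fails on a cone.

**Claim 18.** *Suppose that $\eta=0$, or that $(\eta,\beta)$ is reached for every countable $\beta\ge1$. Then, on a cone, $\mathcal J(X)$ contains every $X^{(\eta)}$-computable rate.*

PROOF OF CLAIM 18. For $\eta=0$, use Definition 1 on the cone above $P$.

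Let $\eta\ge1$ and suppose the claim fails. Let $A_e$ be the set of $X$ such that $\varphi_e^{X^{(\eta)}}$ is a rate outside $\mathcal J(X)$. These sets are Borel if $\mathcal I$ is, and their union is cofinal. By Fact 5(b), some $A_e$ has a closed cofinal subset $A$.

Take $\alpha$ from Lemma 16. Since $(\eta,\alpha)$ is reached, $\varphi_e^{X^{(\eta)}}\in\mathcal J(X)$ for all $X\in A$ in some cone. As $A$ meets this cone, we have a contradiction. □ (CLAIM 18)

*Case 1: some pair is not reached.* Let $(\xi,\alpha)$ be the lexicographically least such pair. Take a cone on which $b_{\xi,X}^{[\alpha]}\notin\mathcal J(X)$.

Suppose that $X$ is in this cone and $g\in\mathcal I(X)\setminus\mathcal K_{\xi,\alpha}(X)$. Take $r$ from Theorem 13. By Definition 1(b) and (c), $gp_r\in\mathcal I(X\oplus r)$. Hence $b_{\xi,X\oplus r}^{[\alpha]}\in\mathcal J(X\oplus r)$, although $X\oplus r$ is in the cone. This contradiction proves the first inclusion in (a).

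For the second inclusion, use minimality and Claim 18, and intersect countably many cones. On the resulting cone, $\mathcal J(X)$ contains $\mathcal C_\xi(X)$ and every $b^{[\beta]}_{\xi,X}$ with $\beta<\alpha$. So $\mathcal K_{\xi,\alpha}(X)\subseteq\mathcal J^2(X)=\mathcal I^4(X)$.

If $\alpha=1$, the factor $b^{[\beta]}$ is the identity. If $\xi=1$, the factor from $\mathcal C_\xi(X)$ is $X$-computable on a cone. In either case $\mathcal J$ suffices.

*Case 2: every pair is reached.* By Claim 18 and Fact 4(c),
$$\text{every Borel assignment of rates }X\mapsto f_X\text{ has }f_X\in\mathcal J(X)\text{ on a cone.}\tag{4}$$
If $\mathcal I$ is Borel, then $f_X(n)=1+\max_{i,j\le n}g_{i,X}(g_{j,X}(n))$ contradicts (4). So this case does not arise for Borel $\mathcal I$.

Now assume AD, and suppose that (b) fails. Let $(\psi^X_e)_{e\in N}$ be the standard list of partial $\Pi^1_1(X)$ functions on $N$. By Fact 5(b), there are $e$ and a closed cofinal $A$ such that $\psi_e^X$ is a rate outside $\mathcal J(X)$ for all $X\in A$.

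On $A$ the relation $\psi^X_e(n)=m$ is $\Pi^1_1$. By totality, so is its negation. By Suslin's theorem, $X\mapsto\psi_e^X$ is therefore Borel on $A$. Extending it by the identity rate off $A$ contradicts (4).

The last sentence of the theorem follows from Proposition 12(d). □ (THEOREM 17)

Together with Proposition 12, this gives the following.

**Corollary 19.** *Up to agreement on a cone, the transitive Borel growth classes are exactly the $\mathcal K_{\xi,\omega^\gamma}$ with $1\le\xi<\omega_1$ and $\gamma<\omega_1$. Inclusion on a cone well-orders them in type $\omega_1\cdot\omega_1$. Under AD, the only further transitive growth class contained in $\mathcal H$ on a cone is $\mathcal H$ itself.*

We next identify the levels with $\xi=1$. For finite $\alpha$, the following lemma is a growth-rate counterpart of Anderson and Csima's description of the $\omega^\alpha$-c.e. sets by iterated bounded jumps [AC14].

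**Lemma 20.** *Let $X\ge_TP$. A rate belongs to $\mathcal K_{1,\alpha+1}(X)$ if and only if it is bounded by a nondecreasing function that is $\lim_{\omega^\alpha}$-computable in $X$.*

PROOF. ($\Rightarrow$) Computable substitution and addition of constants preserve $\lim_{\omega^\alpha}$-computability. So it suffices to treat $b^{[\alpha]}$, where $b=b_{1,X}$.

Define $b_t$ like $b$, counting only computations that converge within $t$ steps. Let $R(n,t)$ be the number of pairs $e,m\le n$ whose computation has not converged within $t$ steps. Put $h(n,t)=b_t^{[\alpha]}(n)$. Let $\beta_0>\dots>\beta_{k-1}$ be the greedy sequence for this value, let $n_i=b_t^i(n)$, and put
$$\mathbf F(n,t)=\omega^{\beta_0}R(n_0,t)+\dots+\omega^{\beta_{k-1}}R(n_{k-1},t)<\omega^\alpha.$$

If no $R(n_i,\cdot)$ drops between $t$ and $t+1$, then neither $h$ nor $\mathbf F$ changes. Otherwise take the least $i$ at which there is a drop. Then $n_0,\dots,n_i$ and $\beta_0,\dots,\beta_i$ are unchanged, the coefficient of $\omega^{\beta_i}$ falls, and all later exponents remain below $\beta_i$. So $\mathbf F$ decreases. Clearly $\lim_th(n,t)=b^{[\alpha]}(n)$.

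($\Leftarrow$) Let $h$ and $\mathbf F$ witness that a nondecreasing $g$ is $\lim_{\omega^\alpha}$-computable in $X$. If, for almost all $n$, the counter stays at $\omega^\alpha$ forever, then $g$ is $X$-computable and we are done.

Otherwise, given $n$, we can find $n'\ge n$ and a time at which the counter for $n'$ is below $\omega^\alpha$. Replace $g(n)$ by $g(n')\ge g(n)$, and start its approximation at that time. We may thus assume that all counters start below $\omega^\alpha$. Monotonicity of $g$ will not be used again.

Fix $n$, let $\theta$ be the final value of $\mathbf F(n,\cdot)$, and put $t_0=n$. If $\mathbf F(n,t_i)\ne\theta$, let $\beta_i$ be the largest exponent at which their normal forms differ. Let $a_i$ be the coefficient of $\omega^{\beta_i}$ in $\theta$. From time $t_i$ on, the higher coefficients are constant and this one descends to $a_i$. Let $t_{i+1}$ be the first later time at which it equals $a_i$.

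The $\beta_i$ descend below $\alpha$. So the process ends at some $t_k$, and $g(n)=h(n,t_k)$.

The exponent $\beta_i$ occurs in $\mathbf F(n,t_i)$ with a coefficient greater than $a_i$. Hence $\#\beta_i$ and $a_i$ are bounded $X$-computably in $t_i$. Also, a fixed program with oracle $X$ outputs $t_{i+1}$ on input $\langle n,t_i,\#\beta_i,a_i\rangle$. So one $X$-computable rate $\rho$, independent of $n$, satisfies
$$\#\beta_i\le\rho(t_i),\qquad t_{i+1}\le b(\rho(t_i)),\qquad g(n)\le\rho(t_k).$$
By Lemma 11, $g\le^*b^{[\alpha]}\rho^+$. □

**Theorem 21 (Parsimony Theorem).** *Let $\mathcal I$ be a growth class. Assume that $\mathcal I$ is Borel or that AD holds. Then, on a cone,*
$$\mathbf{Mex}^X[\mathcal I]\subseteq\mathbf C^X\subseteq\mathbf{Mex}^X[\mathcal I^2],$$
*where $\mathbf C$ is one of*
$$\bigcup_{\beta<\alpha}\mathbf{Lim}_{\omega^\beta}\mathbf{Mex}\quad(1\le\alpha<\omega_1),\qquad\mathbf{LimMex},\qquad\mathbf{Ex}.$$
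*If $\mathcal I$ is transitive, then both inclusions are equalities, and in the first case $\alpha$ is a power of $\omega$. All these criteria with $\alpha$ a power of $\omega$, together with $\mathbf{LimMex}$ and $\mathbf{Ex}$, arise from transitive Borel classes. On a cone they form a strict hierarchy of type $\omega_1+2$, beginning with $\mathbf{Mex}$.*

PROOF. By Lemma 20,
$$\mathbf{Mex}^X[\mathcal K_{1,\alpha}]=\bigcup_{\beta<\alpha}\mathbf{Lim}_{\omega^\beta}\mathbf{Mex}^X.$$
For $\alpha=1$ this is $\mathbf{Mex}^X$. Also $\mathbf{Mex}^X[\mathcal K_{2,1}]=\mathbf{LimMex}^X$. So the inclusions follow from the proof of Theorem 17 if the least pair not reached is $(1,\alpha)$ or $(2,1)$.

In every other case $(2,1)$ is reached, so $b_{2,X}\in\mathcal I^2(X)$ on a cone. Let $\mathbf M$ be any $X$-computable learner. Given $i$, the oracle $X'$ can search for a defined initial segment of $\varphi_i^X$ on which $\mathbf M$ outputs a program that it keeps on all longer defined segments. If $\mathbf M$ identifies $f=\varphi_i^X$, the search returns $\mathbf M(f)$.

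Hence $\mathbf M(f)\le b_{2,X}(i+c)$, where the constant $c$ does not depend on $f$ or $i$. Therefore $\mathbf{Mex}^X[\mathcal I^2]=\mathbf{Ex}^X$.

The same argument shows that $\mathcal K_{2,\omega}$ defines $\mathbf{Ex}$. The remaining assertions follow from Proposition 12 and Fact 7. □

We now turn to classes beyond $\mathcal H$. Write $\mathcal O^X$ for the hyperjump of $X$, and $\le_h$ for hyperarithmetic reducibility.

**Fact 22 (see [Sac90]).**

*(a) (Spector) If $X\le_hW$, then $\mathcal O^X\le_hW$ if and only if $\omega_1^X<\omega_1^W$.*

*(b) (Gandy) Every nonempty $\Sigma^1_1(Y)$ subset of $N^N$ has a member $d$ with $\omega_1^{Y\oplus d}=\omega_1^Y$.*

**Theorem 23 (Incomparability Theorem).** *There are transitive growth classes $\mathcal A$ and $\mathcal B$ such that, for every $Y$:*

*(a) both $\mathcal A(Y)$ and $\mathcal B(Y)$ contain $\mathcal H(Y)$;*

*(b) each of their members is bounded by an $\mathcal O^Y$-computable function;*

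*(c) neither of $\mathcal A(Y)$ and $\mathcal B(Y)$ contains the other.*

The class $\mathcal A$ is generated by a function that is large everywhere. The class $\mathcal B$ is generated by functions that make larger leaps, but rarely. The difficulty is that $\mathcal B(Y)$ must contain the generators belonging to every $X\le_TY$. We must keep finitely many of them from covering one another's gaps.

PROOF OF THEOREM 23. With $\psi_e^X$ as above, put
$$h_X(n)=n+1+\max\{\psi_e^X(i)\mid e,i\le n,\ \psi_e^X(i)\text{ defined}\},\qquad u_X(n)=h_X^{\,n+1}(n).$$
Both are $\mathcal O^X$-computable rates. The rate $h_X$ eventually exceeds every member of $\mathcal H(X)$, and $u_X$ eventually exceeds every finite iterate of $h_X$. The set of rates $d\ge h_X$ is nonempty and $\Sigma^1_1(X)$.

If $X\le_TY$, then $h_X\le^*h_Ys\le^*h_Y^2$. Hence
$$\mathcal A(Y)=\{g\text{ a rate}\mid(\exists k)\ g\le^*h_Y^k\}$$
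defines a transitive growth class satisfying (a) and (b).

Let $(T_e^X)_{e\in N}$ be a uniformly $X$-computable list of trees on $N$ whose well-foundedness problem is $\Pi^1_1(X)$-complete. If $T^X_e$ is ill-founded, let $z_e$ be its leftmost path. Put
$$m_X(n)=n+1+\max\{z_e(i)\mid e,i\le n,\ T_e^X\text{ ill-founded}\}.$$
Define $a_0=0$, $c_j=u_X(a_j)$ and $a_{j+1}=m_X(c_j)$. Put
$$g_X(n)=\begin{cases}c_j,&\text{if }a_j\le n\le c_j;\\ n,&\text{if there is no such }j.\end{cases}$$
Then $g_X$ is a rate and $g_X\le u_X$. Its set of fixed points is $Q_X=\bigcup_j[c_j,a_{j+1})$.

Let $\mathcal B(Y)$ be the set of rates that are $\le^*$ a finite composition of rates hyperarithmetic in $Y$ and rates $g_X$ with $X\le_TY$. This too is a transitive growth class satisfying (a) and (b). Since $g_Y$ agrees with $u_Y$ infinitely often, $g_Y\notin\mathcal A(Y)$. It remains to show that $h_Y\notin\mathcal B(Y)$.

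We use an effective form of the thickly syndetic sets of topological dynamics. Call $Q\subseteq N$ *$W$-large* if, for every $W$-computable rate $q$, there is a $W$-computable rate $\ell$ such that every interval $[a,\ell(a)]$ contains an interval $[n,q(n)]\subseteq Q$.

The intersection of two $W$-large sets is $W$-large. To see this, given $q$, take $\ell$ for the first set, and then apply the definition to the second set with $\ell$ in place of $q$.

**Lemma 24.** *Suppose that $X\le_TW$, that $u_X\le d$ for a $W$-computable rate $d$, and that $\mathcal O^X$ is not arithmetic in $W$. Then $Q_X$ is $W$-large.*

PROOF OF LEMMA 24. Fix a $W$-computable rate $q$, and put $E=qdq$. Call $[n,q(n)]$ *quiet* if it is contained in $Q_X$. We first show:
$$\text{if }[n,E(n)]\text{ contains no quiet interval, then }m_X(n)\le E(n).\tag{5}$$

Let $j$ be least with $n<c_j$. Then $a_j\le q(n)$. This is clear if $a_j\le n$. Otherwise $n\in[c_{j-1},a_j)$, and it follows because $[n,q(n)]$ is not quiet.

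Hence $c_j\le d(q(n))$, and so $[c_j,q(c_j)]\subseteq[n,E(n)]$. This interval is not quiet either, so $a_{j+1}\le q(c_j)\le E(n)$. Since $m_X(n)\le m_X(c_j)=a_{j+1}$, we obtain (5).

Call a finite or infinite sequence $z$ *$a$-tame* if $z(i)\le E(\max(a,i))$ wherever $z$ is defined. By König's lemma, "$T_e^X$ has an $a$-tame path" is a $\Pi^0_1(W)$ statement about $e$ and $a$.

If every ill-founded $T_e^X$ had an $a$-tame path for some $a$, then $\mathcal O^X$ would be arithmetic in $W$. So fix an ill-founded $T_e^X$ which has no $a$-tame path for any $a$. By König's lemma again, there is a $W$-computable rate $L$ such that $T_e^X$ has no $a$-tame node of length $L(a)$.

Let $a\ge e$. There is $i<L(a)$ with $z_e(i)>E(\max(a,i))$. Put $n=\max(a,i)$. Then $a\le n\le L(a)$ and $m_X(n)>E(n)$. By (5), $[a,E(L(a))]$ contains a quiet interval. Thus $\ell(a)=E(L(\max(a,e)))$ is as required. □ (LEMMA 24)

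Let $F$ be a composition of $k$ generators of $\mathcal B(Y)$. Replace each factor $g_X$ with $\mathcal O^X\le_hY$ by the larger rate $u_X$, which is then hyperarithmetic in $Y$. Let $p$ be a rate hyperarithmetic in $Y$ that bounds all the hyperarithmetic factors.

Let $g_{X_1},\dots,g_{X_l}$ be the remaining factors. By Fact 22(a), $\omega_1^{X_i}=\omega_1^Y$ for each $i$.

By Fact 22(b), there is a rate $d_0$ bounding every $h_{X_i}$ and satisfying $\omega_1^{Y\oplus d_0}=\omega_1^Y$. Put $W=Y\oplus d_0\oplus p$. Then $\omega_1^W=\omega_1^Y$, so $\mathcal O^{X_i}\not\le_hW$ for each $i$. The $W$-computable rate $d(n)=d_0^{\,n+1}(n)$ bounds every $u_{X_i}$. By Lemma 24, the set $Q=\bigcap_iQ_{X_i}$ is $W$-large. (If $l=0$, take $Q=N$.)

Hence $[n,p^k(n)]\subseteq Q$ for infinitely many $n$. For such $n$, all intermediate values in the evaluation of $F(n)$ stay in this interval, and each $g_{X_i}$ acts on them as the identity. So
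$$F(n)\le p^k(n)\quad\text{for infinitely many }n.\tag{6}$$
Since $h_Y$ eventually exceeds $p^k$, we have $h_Y\not\le^*F$. □ (THEOREM 23)

Applying (6) to the generator $g_\emptyset$ shows that the Join Theorem has no analogue for the hyperjump. This contrasts with the Posner–Robinson theorem for Turing degrees [JS21].

**Corollary 25.** *There is a rate $g\notin\mathcal H(\emptyset)$ such that, for every $r$, no finite composition of $g$ and members of $\mathcal H(r)$ eventually dominates all members of $\mathcal H(r)$.*

## 4 Further Results and Future Work

### 4.1 The Role of the Hypotheses

Without transitivity, even Borel growth classes are not linearly ordered. So some composition is unavoidable in Theorem 17.

**Proposition 26.** *There is a Borel growth class $\mathcal N$ which, for each countable $\alpha\ge2$, is incomparable with $\mathcal K_{1,\alpha}$ on a cone.*

PROOF. Let $\mathcal N(X)$ be the downward closure of the set of $X'$-computable rates $g$ such that $g(n)\le q(n)$ infinitely often for some $X$-computable rate $q$.

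To check Definition 1(b), take a large such $n$ and the largest $m$ with $\rho(m)\le n$. Then $\rho'g\rho(m)\le\rho'q\rho(m+1)$. The other conditions are clear, and $b_{1,X}\notin\mathcal N(X)$.

Let $h$ be an $X'$-computable rate with $h(n)>n$ for all $n$. Let $g(n)$ be the least member of $\{h^k(0)\mid k\in N\}$ that exceeds $n$. Then $g(n)=n+1$ infinitely often, and $g^2\ge h$. So $\mathcal N^2=\mathcal K_{2,1}$ on a cone. By Proposition 12(c) and (d), $\mathcal N$ is contained in no $\mathcal K_{1,\alpha}$. □

Nor can Definition 1(c) be weakened to Turing invariance. Consider the rates bounded by a function computable in $X\oplus A$, for some $A$ that is K-trivial relative to $X$. Such sets $A$ are closed under join, are low over $X$, and include $X$-c.e. sets that $X$ does not compute [Nie09, Chapter 5]. This assignment is therefore Turing invariant and closed under composition. On a cone it properly contains $\mathcal K_{1,1}(X)$ and omits $b_{1,X}$, so it is not a level.

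### 4.2 Open Questions

Theorem 23 refutes linearity above $\mathcal H$, but leaves well-foundedness open. Under AD, is there an infinite descending sequence of transitive growth classes, or an infinite antichain? Is there a least transitive class strictly above $\mathcal H$?

A second question concerns a Borel growth class generated, at each oracle, by the computable rescalings of one limit computable rate. Theorem 17 locates such a class up to one composition. We do not know whether it must equal some $\mathcal K_{1,\alpha+1}$ on a cone. If so, the individual levels $\mathbf{Lim}_{\omega^\alpha}\mathbf{Mex}$ would be exactly the criteria defined by such classes.

## A Appendix

PROOF OF PROPOSITION 12.

(a) Let $\tilde b$ and $\tilde\#$ be the Busy Beaver function and the coding used on the left side. By Fact 4(a), for large $n$ the value $\tilde b(n)$ is the output of a fixed program on an input at most $s(n)$. Its oracle is some $X^{(\varepsilon)}$ with $\varepsilon<\xi$ and $\tilde\#\varepsilon\le n$.

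Hence there is a rate $\rho$ with $\tilde b\le b\rho$ and $\#\beta\le\rho(\tilde\#\beta)$ for all $\beta<\alpha$. It is computable if the frames agree, and $X$-computable on a cone otherwise. Apply Lemma 11 to $t_i=\tilde b^i(n)$ and the greedy sequence for $\tilde b^{[\alpha]}(n)$.

(b) Definition 1(a) is clear. Definition 1(b) follows from $\rho\,b^{[\beta]}\le^*b^{[\beta]}\rho^+$. Definition 1(c) and independence of the frame follow from (a) and Fact 4(a).

For Borelness, index the generators $b^{[\beta]}\rho$ by $\beta$, an ordinal $\varepsilon<\xi$, and a program for $\rho$ with oracle $X^{(\varepsilon)}$. Use the identity whenever that program does not compute a rate.

(c) Let $\beta<\alpha$ and $\rho\in\mathcal C_\xi(X)$. For large $n$, Lemma 9 gives
$$b^{[\alpha]}(n)\ge b^{[\beta]}(b(n))>b^{[\beta]}(\rho(n)).$$
So $b^{[\alpha]}\in\mathcal K_{\xi,\alpha+1}(X)\setminus\mathcal K_{\xi,\alpha}(X)$. Every $b_{\xi,X}^{[\beta]}\rho$ is computable in $X^{(\xi)}$. Hence $\mathcal K_{\xi,\alpha+1}(X)\subseteq\mathcal K_{\xi',1}(X)$ whenever $\xi<\xi'$.

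(d) Fix $\beta$ and $\beta'$. Take a $P$-computable rate $\rho$ with $\#(\beta+\delta)\le\rho(\#\delta)$ and $\#\delta\le\rho(\#(\beta+\delta))$ for all $\delta$. We claim that
$$b^{[\beta]}b^{[\beta']}\le^*b^{[\beta+\beta']}\rho^+\qquad\text{and}\qquad b^{[\beta+\beta']}\le^*b^{[\beta]}b^{[\beta']}\rho^+.\tag{7}$$
Put $t_i=b^i(n)$.

For the first inequality, add $\beta$ on the left to each term of the greedy sequence for $b^{[\beta']}(n)$. Follow this with the greedy sequence for $b^{[\beta]}$ at the argument $b^{[\beta']}(n)$. The result descends below $\beta+\beta'$, and its $i$-th code is at most $\rho(t_i)$. Apply Lemma 11.

For the second, suppose the greedy sequence for $b^{[\beta+\beta']}(n)$ has exactly $j$ terms that are at least $\beta$. Subtracting $\beta$ from these terms and applying Lemma 11 gives $t_j\le b^{[\beta']}(\rho^+(n))$ for large $n$. The remaining terms lie below $\beta$, so Lemma 9 gives $b^{[\beta+\beta']}(n)\le b^{[\beta]}(t_j)$. This proves (7).

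If $\alpha$ is a power of $\omega$, the ordinals below it are closed under addition. Closure under composition then follows from Lemma 11 and the first inequality in (7).

Otherwise $\alpha=\beta+\beta'$ for some $\beta,\beta'<\alpha$. The second inequality in (7) bounds $b^{[\alpha]}$ by a composition of two members of $\mathcal K_{\xi,\alpha}(X)$. By (c), $b^{[\alpha]}$ is not itself a member. □
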